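# Accelerated Surrogate Minimization: An $\tilde O(\epsilon^{-3/2})$ Algorithm for Training Wide Neural Networks with Model Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

The Surrogate Minimization (`SM`) algorithm of Asad et al. reaches gradient norm $\epsilon$ in $O(\epsilon^{-2})$ forward/backward passes. For general smooth losses, the best dimension-free bound is $\tilde O(\epsilon^{-5/3})$, and its exponent cannot be improved. We show that the layer structure of a network allows a faster rate. Suppose the loss has a bounded fourth derivative and the layer-wise diagonal blocks of its Hessian have bounded Schatten-$q$ norm. Our deterministic algorithm, Accelerated Surrogate Minimization (`ASM`), then needs $\tilde O(\epsilon^{-5/3+1/(3q+3)})$ passes. We prove that this exponent is optimal among deterministic pass-based algorithms for every $q\ge1$. For MLPs whose weights stay bounded in spectral norm, the bound is $\tilde O(\epsilon^{-3/2})$ with tanh and $\tilde O(\epsilon^{-14/9})$ with GELU or SiLU, independently of the width and the sample size.

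## 1. Introduction

When a network is split across devices, as in GPipe [6], each forward/backward pass must visit every device in turn. The number of passes is therefore a natural measure of cost. Since such networks are very large, a useful bound should not grow with the number of parameters $d$. Asad et al. [2] majorize the loss $h$ by a sum of layer-wise local losses. Their main theorem gives $\min_{t\le T}\|\nabla h(\theta_t)\|^2=O(1/T)$, or $O(\epsilon^{-2})$ passes to reach $\|\nabla h\|\le\epsilon$.

Faster methods fall into three groups. *Dimension-free* methods need $O(\epsilon^{-7/4})$ passes when the third derivative is bounded [7], and $\tilde O(\epsilon^{-5/3})$ when the fourth is [3]. Zhou [16] proved both exponents optimal, and no finite order of smoothness improves on $5/3$, even with randomization [15]. *Dimension-dependent* methods reuse full Hessians [5]. They attain $\tilde O(d+d^{1/3}\epsilon^{-3/2})$ under a bounded third derivative [1, 9]. Under a bounded fourth derivative, Tyurin et al. [14] give bounds that combine gradient and Hessian queries, and record a gradient-only bound of $\tilde O(d\epsilon^{-4/3})$. Finally, *spectral* methods assume that the eigenvalues of the full Hessian decay. Liu et al. [8] obtain $\tilde O(\epsilon^{-5/3})$ from a bounded third derivative and a bounded nuclear norm. However, the nuclear norm of a network's full Hessian can grow linearly with its width (Section 4).

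In this paper, we require spectral decay only of the *diagonal blocks* of the Hessian. For MLPs this holds uniformly in the width. The resulting algorithm, **Accelerated Surrogate Minimization** (`ASM`), brings the squared gradient norm to $\tilde O(T^{-4/3})$ after $T$ passes when the blocks have bounded nuclear norm. The corresponding rates are $O(T^{-1})$ for `SM` and $\tilde O(T^{-6/5})$ for [3]. Our hypotheses are stronger than those of [2], and the lower bounds above show that some additional structure is necessary.

We use several existing ideas. Controlling the Hessian through layer-wise blocks comes from [2]. Running acceleration until convexity is refuted comes from [3], the accelerated proximal iteration from [10], and the reuse of curvature from [1, 5]. Our curvature model is a multi-secant form of Powell's symmetric update [13]. Lemma 1 is a non-convex counterpart of an inequality of Nesterov [11]. The lower bound uses the link function and resisting oracle of [4] and the delayed readout of [16].

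Section 2 sets up the problem. Section 3 constructs the surrogate (Proposition 1), describes `ASM`, and states the upper and lower bounds (Theorems 1 and 2). Section 4 verifies the assumptions for MLPs.

## 2. Problem Formulation

Following [2], an $m$-layer network computes $z^{(i)}=f(z^{(i-1)},\theta^{(i-1)})$ from $z^{(0)}=X$. The loss is $h(\theta)=\ell(z^{(m)})$, where $\theta=[\theta^{(0)},\dots,\theta^{(m-1)}]\in\mathbb R^d$, and the setting is deterministic. A *pass* at $(\theta,v)$ returns $h(\theta)$, $\nabla h(\theta)$ and $\nabla^2h(\theta)v$. It costs a constant multiple of backpropagation [12].

Let $H^{(i)}(\theta)$ be the diagonal block of $\nabla^2h(\theta)$ for layer $i$, and let $M_+$ be the positive part of a symmetric matrix $M$. Unmarked norms are Euclidean or operator norms. The Schatten norm $\|M\|_{S_q}$ is the $\ell_q$ norm of the eigenvalues. For some $q\in[1,\infty)$, we assume:

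- **(A1)** $h(\theta_0)-\inf h\le\Delta$.
- **(A2)** $h$ is $C^4$, with $\|\nabla^2h\|\le L$ and $\|\nabla^4h\|\le\sigma$.
- **(A3)** $\sum_{i=1}^m\operatorname{tr}\big[(H^{(i)}(\theta)_+)^q\big]\le\tau^q$.

The $\beta$-smooth majorizing local losses of [2] imply $H^{(i)}\preceq\beta I$ at the iterates, which is the limit $q=\infty$ of (A3). We express our bounds using
$$S:=\Delta\sigma^{1/3}\epsilon^{-4/3},\qquad \kappa:=\tau\sigma^{-1/3}\epsilon^{-2/3}.$$

## 3. Accelerated Surrogate Minimization

At an *anchor* $\theta_t$, let $H=\nabla^2h(\theta_t)$. Each layer keeps a subspace $V_i$ of its own parameter space. With $V=\bigoplus_iV_i$ and $\Pi$ the orthogonal projector onto $V^\perp$, the curvature of our surrogate is
$$B:=H-\Pi H\Pi .$$
This matrix is determined by $\dim V$ products with $H$. The next result shows that a large error in $B$ either reveals negative curvature or can be traced to one layer.

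**Proposition 1** *Let $\nu>0$. Given a unit vector $v$ with $|v^\top(H-B)v|>4m\nu$, one can use $O(\log 2m)$ passes to find a unit vector $w$ such that either*

*(a) $w^\top Hw\le-\nu$, or*

*(b) $w$ is supported in one layer, $w\perp V$, and $w^\top Hw\ge\nu$.*

*If (A3) holds at $\theta_t$ and $V$ is grown from $\{0\}$ by vectors of type (b), then $\dim V\le\min\{d,(\tau/\nu)^q\}$.*

To state the algorithm, we replace $h(\theta)$ by $h(r\theta)/(\sigma r^4)$ with $r=\frac14(\epsilon/\sigma)^{1/3}$. In these units, $\sigma=1$, $\epsilon=64$, $\tau=16\kappa$ and $\Delta=256S$. Given $\rho\ge m^{2/3}$, set
$$\lambda=(5000\rho)^2,\quad \nu=\frac{\lambda}{32m},\quad \mu=36,\quad \alpha=\frac3{\sqrt\lambda},\quad N=\Big\lceil\frac{\ln\lambda}{\alpha}\Big\rceil .$$
Let $P=B+\lambda I$. When $B\succeq-\frac\lambda2I$, the formula $|u|^2=\frac2\lambda u^\top Pu$ defines a norm with $|u|\ge\|u\|$. Write $\hat u=u/|u|$, with $\hat0=0$. Call a unit vector $v$ a *witness* if $|v^\top(H-B)v|>\lambda/8$. We use five subroutines.

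- `Probe`$(a,s)$ evaluates $h$ at $a\pm s$ and $a\pm2s$.
- `Compare`$(a,y)$ calls `Probe`$(a,s)$, where $s$ points from $a$ to $y$ and $\|s\|=3\max\{1,\|y-a\|\}$. It does nothing if $a=y$.
- `Escape`$(w)$ calls `Probe`$(\theta_t,\sqrt{\nu/2}\,w)$.
- `Update`$(v)$ applies Proposition 1. In case (a) it calls `Escape`$(w)$. In case (b) it adds $w$ to $V$ and restarts the current call to `Prox`.
- `Audit`$(a,b,c)$ calls `Update`$(v)$ if $\operatorname{span}\{a,b,c\}$ contains a witness $v$. Otherwise it calls `Probe`$(\theta_t,\sqrt\lambda(\hat a\pm\hat b\pm\hat c))$ for all four choices of signs.

**Algorithm 1** Accelerated Surrogate Minimization (`ASM`)

```
Input: θ_0, ρ.   Set t = 0.
Epoch:  V = {0},  y_0 = θ_t
Phase:  ζ_0 = y_0,  G = h + μ‖· − y_0‖²
    for k = 0, …, N−1:
        x_k = (y_k + α ζ_k)/(1 + α)
        y_{k+1} = Prox(x_k + (2μ/λ)(y_0 − x_k))
        Compare(y_k, y_{k+1});  Compare(y_0, y_{k+1})
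        if ‖∇h(y_{k+1})‖ ≤ 64: output y_{k+1} and stop
        ζ_{k+1} = (1−α) ζ_k + α y_{k+1} − (α/μ) ∇G(y_{k+1})
    for k = 1, …, N:  Compare(y_N, y_k)

Interrupts, checked whenever h is evaluated at a point p:
    (I1) if h(p) ≤ h(θ_t) − ρ:
             set θ_{t+1} = p, increase t, start a new epoch
    (I2) else if h(p) ≤ h(y_0) − max{1, ‖p − y_0‖}:
             set y_0 = p, start a new phase (keeping V)

Prox(c):
 1. if B has a unit eigenvector v with eigenvalue < −λ/2:
        Update(v) if v is a witness, otherwise Escape(v)
 2. n = −P⁻¹∇h(θ_t)
    if |n| > ρ:  Audit(n, n, n);  evaluate h(θ_t + ρ n/|n|)
 3. u_0 = 0;  for j = 0, 1, …:
        r_j = ∇h(θ_t + u_j) + λ(θ_t + u_j − c)
        if ‖r_j‖ ≤ 1: return θ_t + u_j
        d_j = −P⁻¹ r_j;  u_{j+1} = u_j + d_j
        if j ≥ 1: Audit((u_{j−1} + u_j)/2, d_{j−1}, d_j)
```

Each step $d_j$ minimizes the surrogate $u\mapsto\langle r_j,u\rangle+\frac12u^\top Pu$. An epoch lowers the loss by $\rho$. It spends about $\rho^2$ passes optimizing and about $(m\kappa/\rho^2)^q$ passes improving the surrogate. Balancing these two costs gives our main result.

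**Theorem 1** *Assume (A1)–(A3), and let $\rho=\max\{m^{2/3},\min\{\sqrt d,(m\kappa)^{q/(2q+2)}\}\}$. In the original units, `ASM` outputs a point $\theta_{\rm out}$ with*
$$\|\nabla h(\theta_{\rm out})\|\le\epsilon,\qquad h(\theta_{\rm out})\le h(\theta_0)+\epsilon^{4/3}\sigma^{-1/3}$$
*after*
$$O\Big((\rho S+\rho^2)\log^2\big(2\rho+L\sigma^{-1/3}\epsilon^{-2/3}\big)\Big)$$
*passes. Assumption (A3) is needed only at the anchors, and (A2) only within distance $10^4\rho(\epsilon/\sigma)^{1/3}$ of them.*

For small $\epsilon$, the bound is $\tilde O(S(m\kappa)^{q/(2q+2)})=\tilde O(\epsilon^{-5/3+1/(3q+3)})$, uniformly in $d$. For $q=1$ it reads
$$\tilde O\big(\Delta\,(m\tau\sigma)^{1/4}\,\epsilon^{-3/2}\big).$$
The choice $\rho=\sqrt d$ gives $\tilde O(d+\sqrt d\,\epsilon^{-4/3})$. That is a lazy-Hessian bound of the kind studied in [1, 14], and we claim no priority for it. Our contribution is the dimension-free bound, which is tight for fixed depth.

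**Theorem 2** *Fix $q\ge1$ and $\Delta,\sigma,\tau>0$. For every sufficiently small $\epsilon$ there is a dimension $d$ with the following property. For every deterministic algorithm that accesses the loss through passes, there is a smooth $h$ on $\mathbb R^d$ with*
$$h(0)-\inf h\le\Delta,\qquad\|\nabla^4h\|\le\sigma,\qquad\|\nabla^2h\|_{S_q}\le\tau$$
*on which the algorithm needs $S\kappa^{q/(2q+2)}/\log^{O(1)}(1/\epsilon)$ passes to output a point with $\|\nabla h\|\le\epsilon$.*

Deleting off-diagonal blocks does not increase a Schatten norm. These functions therefore satisfy (A1)–(A3), with $\theta_0=0$ and $L=\tau$, for every partition into layers. Both theorems are proved in Appendix B.

## 4. Application to MLPs

Consider an MLP with $a^{(i)}=W_iz^{(i-1)}$ and $z^{(i)}=\phi_i(a^{(i)})$, where $\phi_i$ acts entrywise and may be the identity. Let $h$ be the softmax cross-entropy, averaged over inputs of norm at most one. Parameters are measured in the Frobenius norm.

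**Proposition 2** *Suppose $\phi_i(0)=0$ and $|\phi_i^{(j)}|\le c$ for $1\le j\le4$. On the set where every $W_i$ has spectral norm at most $b$, (A2) and (A3) hold with $q=2$ and constants depending only on $m,b,c$. If also $\phi_i''(0)=0$ for all $i$, the same is true with $q=1$.*

Apply this with $b+1$ in place of $b$. The radius in Theorem 1 is below $1$ for small $\epsilon$, and $h\ge0$, so we obtain the following.

**Corollary 1** *Let $\epsilon\le\epsilon_0(m,b,c)$. Within $\tilde O((1+h(\theta_0))\epsilon^{-14/9})$ passes, `ASM` either outputs a point as in Theorem 1 or reaches an anchor at which some $W_i$ has spectral norm above $b$. If $\phi_i''(0)=0$ for all $i$, the exponent improves to $3/2$. The hidden constants depend only on $m,b,c$.*

The first case covers GELU and SiLU, and the second covers tanh.

It is essential that (A3) concerns only the diagonal blocks. Take two layers, a linear output, one sample $x$, and $W_1=W_2=0$. The off-diagonal Hessian block is the bilinear form $(U_1,U_2)\mapsto\phi_1'(0)\langle\nabla\ell,U_2U_1x\rangle$. It has one singular value equal to $|\phi_1'(0)|\,\|\nabla\ell\|\,\|x\|$ for each hidden unit. Hence, for finite $q$, the Schatten norm of the full Hessian is not bounded uniformly in the width.

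## 5. Discussion

We determined, up to logarithms and for fixed depth, the deterministic pass complexity of finding stationary points under layer-wise spectral bounds. For smooth MLPs with bounded weights, this gives width-independent rates faster than $\epsilon^{-5/3}$.

The results are theoretical, and the numerical constants are large. They do not cover ReLU. They also give no width-independent bound for a fixed amount of weight decay, which shifts every eigenvalue. Theorem 2 concerns the class (A1)–(A3) and does not exclude faster methods that use further structure of MLPs. Randomized algorithms and the optimal dependence on depth are not settled here.

# Supplementary Material

## Organization of the Appendix

Appendix A describes the distributed implementation. Appendix B proves the results of the main text, using three lemmas from Appendix C.

## Appendix A. Practical Considerations

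Let the columns of $Z$ be an orthonormal basis of $V$, and let $Y=HZ$. Then
$$B=ZY^\top+YZ^\top-Z(Z^\top Y)Z^\top .$$
Solving with $P$ and diagonalizing $B$ therefore reduce to matrices of order $2\dim V$. Each device stores and updates its own rows of every vector, in parallel with the others. Apart from passes, the devices exchange only inner products. Searching for a witness in `Audit` takes three passes and an eigenproblem of order at most three.

The price is memory. The method stores $O(\rho^2)$ parameter-sized vectors, which is $O(\epsilon^{-1/3})$ for $q=1$.

## Appendix B. Proofs

### Proof of Proposition 1

Since $H-B=\Pi H\Pi$, the vector $w=\Pi v$ satisfies $|w^\top Hw|>4m\nu\ge4m\nu\|w\|^2$. If $w^\top Hw<0$, normalizing $w$ gives (a). Otherwise $R(w)>4m\nu$, where $R(w):=w^\top(H+\nu I)w/\|w\|^2$.

Split the layers into two halves and write $w=a+b$ accordingly. Both parts lie in $V^\perp$, because $\Pi$ is block diagonal. The parallelogram identity gives
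$$\|w\|^2\big(R(w)+R(a-b)\big)=2\|a\|^2R(a)+2\|b\|^2R(b),$$
where terms with a zero vector are omitted. If $R(a-b)\le0$, normalizing $a-b$ gives (a). Otherwise one of $a,b$ is nonzero and has $R\ge R(w)/2$, and we repeat with that vector and its half of the layers. After at most $\lceil\log_2m\rceil$ splits, we hold a single-layer vector with $R\ge2\nu$. This gives (b).

For a vector $w$ of type (b) in layer $i$, Jensen's inequality yields
$$\nu^q\le(w^\top H^{(i)}_+w)^q\le w^\top(H^{(i)}_+)^qw.$$
These vectors are orthonormal, so summing gives $\nu^q\dim V\le\tau^q$. ∎

### Proof of Theorem 1

We work in the rescaled units and write $\mathcal T=\nabla^3h(\theta_t)$.

Within an epoch, (I2) ensures that $h(\theta_t)-h(y_0)$ is at least the number of completed phases, and at least $\|y_0-\theta_t\|$. By (I1), it is less than $\rho$. An epoch thus has at most $\lceil\rho\rceil$ phases, and $\|y_0-\theta_t\|\le\rho$ throughout.

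**Step 1: the subroutines.** `Escape` always causes an interrupt. Indeed, it is called only when $w^\top Hw\le-\nu$. (In line 1 of `Prox`, a non-witness has $v^\top Hv<-3\lambda/8\le-\nu$.) Its direction therefore satisfies $s^\top Hs\le-2\|s\|^4$. By Lemma 1(ii), some probed point lowers the loss by at least $\|s\|^4=\nu^2/4\ge\rho^4/m^2\ge\rho$.

Suppose `Audit`$(a,b,c)$ finishes without an update or an interrupt. Then for $u,v\in\operatorname{span}\{a,b,c\}$,
$$|u^\top(H-B)v|\le\tfrac\lambda8\|u\|\|v\|,\qquad u^\top Hu\le u^\top Pu=\tfrac\lambda2|u|^2.\tag{1}$$
Each probed direction has $\|s\|\le|s|\le3\sqrt\lambda$. Lemma 1(i) with $M=81\lambda^2\ge\rho$ gives $|\mathcal T[s,s,s]|\le338\lambda^2$. The polarization identity
$$24\,\mathcal T[a,b,c]=\sum_{\eta_1,\eta_2=\pm1}\eta_1\eta_2\,\mathcal T[a+\eta_1b+\eta_2c]^3,$$
applied to $\sqrt\lambda\hat a,\sqrt\lambda\hat b,\sqrt\lambda\hat c$, then gives
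$$|\mathcal T[a,b,c]|\le57\sqrt\lambda\,|a|\,|b|\,|c|.\tag{2}$$

Finally, suppose $h(a)\le h(y_0)$, $\|a-y_0\|\le1$, and `Compare`$(a,y)$ causes no interrupt. Every probed point $p$ then satisfies
$$h(p)>h(y_0)-(1+2\|s\|)\ge h(a)-\|s\|^4.$$
By Lemma 1(ii), the second derivative of $h$ along $[a,y]$, at unit speed, is at least $-\frac32\|s\|^2$. With $D=\|a-y\|$, it follows that
$$G(a)\ge G(y)+\langle\nabla G(y),a-y\rangle+\big(\mu-7\max\{1,D\}^2\big)D^2.\tag{3}$$

**Step 2: the proximal step.** Let $\|c-\theta_t\|\le2\rho$. We claim that within $O(\log(2\rho+L))$ passes, a run of `Prox`$(c)$ is interrupted, enlarges $V$, or returns a point $y$ with
$$\|y-\theta_t\|\le10\rho,\qquad\|\nabla h(y)+\lambda(y-c)\|\le1.\tag{4}$$
Every call to `Update` or `Escape` ends the run, at a cost of $O(\log2m)=O(\log2\rho)$ passes. So consider the run up to the first such call or interrupt. After line 1 we have $P\succeq\frac\lambda2I$.

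If $|n|>\rho$, put $u=\rho\hat n$. Then $\langle\nabla h(\theta_t),u\rangle=-\frac\lambda2\rho|n|$. Taylor's theorem with (1) and (2) gives
$$h(\theta_t+u)-h(\theta_t)\le-\tfrac\lambda2\rho^2+\tfrac\lambda4\rho^2+\tfrac{57}6\sqrt\lambda\rho^3+\tfrac1{24}\rho^4\le-\rho,$$
which causes an interrupt. Hence line 3 is reached only if $|n|\le\rho$. Since $|\lambda P^{-1}v|\le2\|v\|$ for every $v$, the first step $d_0=n+\lambda P^{-1}(c-\theta_t)$ has $|d_0|\le5\rho$.

We show by induction that $|d_j|\le5\rho\,2^{-j}$. If this holds below $j$, then $|u_{j-1}|,|u_j|\le10\rho$. Let $\bar H$ be the average Hessian on the segment from $\theta_t+u_{j-1}$ to $\theta_t+u_j$. Then
$$r_j=(\bar H-B)d_{j-1},\qquad\big\|\bar H-H-\mathcal T[\tfrac12(u_{j-1}+u_j)]\big\|\le50\rho^2 .$$
Using (1) and (2),
$$\tfrac\lambda2|d_j|^2=-d_j^\top(\bar H-B)d_{j-1}\le\big(\tfrac\lambda8+570\sqrt\lambda\rho+50\rho^2\big)|d_j||d_{j-1}|\le\tfrac\lambda4|d_j||d_{j-1}|.$$
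This completes the induction. The claim follows because $\|r_j\|^2\le(2L+\lambda)\frac\lambda2|d_j|^2$.

**Step 3: every phase is interrupted or produces the output.** Consider a phase up to its first interrupt. Define
$$E_k(w)=G(y_k)-G(w)+\tfrac\mu2\|\zeta_k-w\|^2.$$
We prove by induction that $E_k(y_0)\le0$, starting from $E_0(y_0)=0$.

If $E_k(y_0)\le0$, then $G(y_k)\le G(y_0)$. Since $y_k$ caused no interrupt,
$$\mu\|y_k-y_0\|^2\le h(y_0)-h(y_k)<\max\{1,\|y_k-y_0\|\}.$$
Together with $\frac\mu2\|\zeta_k-y_0\|^2\le G(y_0)-G(y_k)$, this gives
$$0\le h(y_0)-h(y_k)<1,\qquad\|y_k-y_0\|\le\tfrac16,\qquad\|\zeta_k-y_0\|\le\tfrac14.\tag{5}$$
Hence $\|x_k-y_k\|\le\frac14$, and the argument of `Prox` is within $2\rho$ of $\theta_t$. Write $y=y_{k+1}$, $g=\nabla G(y)$, $\lambda'=\lambda-2\mu$ and $D=\|y-y_k\|$. By (4),
$$D\le12\rho,\qquad\|g-\lambda'(x_k-y)\|\le1.\tag{6}$$

Suppose $D>\frac23$. Then
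$$\langle g,y_k-y\rangle\ge\lambda'(D^2-D/4)-D\ge\tfrac12\lambda'D^2\ge7(12\rho)^2D^2.$$
By (3), $G(y)\le G(y_k)\le G(y_0)$. As above, this forces $\|y-y_0\|\le\frac16$, so $D\le\frac13$, a contradiction. Thus $D\le\frac23$ and $\|y-y_0\|\le\frac56$.

If $y$ is output, then (3) with $a=y_0$, rewritten in terms of $h$, gives $h(y)\le h(y_0)+64+7$.

Otherwise $\|g\|\ge64-2\mu\cdot\frac56=4$, and (6) gives $\langle g,x_k-y\rangle\ge\|g\|^2/(2\lambda)$. Inequality (3), for $a=y_k$ and $a=y_0$, supplies the remaining hypotheses of Lemma 2. So, for $w=y_0$,
$$E_{k+1}(w)\le(1-\alpha)E_k(w)-4/\lambda.\tag{7}$$
This completes the induction.

Now suppose both loops finish. By (5), all the $y_k$ are within $\frac13$ of $y_N$. The second loop therefore establishes (3) for $a=y_N$ and every $y=y_k$, with $D\le1$. Hence (7) also holds with $w=y_N$ for every $k$. Since $E_0(y_N)\le h(y_0)-h(y_N)<1$,
$$0\le E_N(y_N)\le(1-\alpha)^N-4/\lambda<0,$$
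which is impossible.

**Step 4: counting.** By Proposition 1 and the choice of $\rho$, an epoch enlarges $V$ at most
$$\min\{d,(16\kappa/\nu)^q\}\le\min\{d,(m\kappa/\rho^2)^q\}\le\rho^2$$
times. It therefore contains at most $\lceil\rho\rceil N+\rho^2=O(\rho^2\log2\rho)$ runs of `Prox`, and the same order of calls to `Compare`. There are at most $1+256S/\rho$ epochs. Step 2 now gives the stated number of passes.

The output has loss at most $h(\theta_0)+71$, and every point used lies within $6\sqrt\lambda$ of its anchor. In the original units these quantities become $71\sigma r^4\le\epsilon^{4/3}\sigma^{-1/3}$ and $6\sqrt\lambda\,r\le10^4\rho(\epsilon/\sigma)^{1/3}$. ∎

### Proof of Theorem 2

We concatenate many hard problems of dimension $O(\rho^2)$. Smooth gates switch them on one at a time, which keeps the Schatten norm small.

Let $\rho$ and $A\le\rho^2$ be powers of two, with $\rho$ large. Below, $C$ denotes absolute constants, and $\lesssim$ hides a factor $(\log\rho)^C$.

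**Step 1: construction.** Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\Phi(u)=26(2+\arctan u)$, and define the *link*
$$\Lambda(v,u)=\Psi(-v)\Phi(-u)-\Psi(v)\Phi(u).$$
It is bounded with bounded derivatives, and nonincreasing in both arguments. Moreover,
$$\Lambda(v,u)=0\ \text{ if }|v|\le1,\qquad\partial_u\Lambda(v,u)\le-1\ \text{ if }|v|\ge2,\ |u|\le5.\tag{8}$$

The variables are a workspace vector $\omega\in\mathbb R^{9\rho^2}$ and a second vector $\vartheta$. A *clock of scale $s$* is a linear form $\langle n,\vartheta\rangle/s$. Distinct clocks use orthonormal vectors $n$. The *force* on a clock is the derivative along its vector $n$. A *gadget* is a function together with a designated linear form, its *output*.

A gadget of level $0$, or *leaf*, has its own matrix $U$ with orthonormal columns. Its coordinates are $x=U^\top\omega=(a_1,y_1,\dots,a_\rho,y_\rho)$, with $a_i\in\mathbb R$ and $y_i\in\mathbb R^{2\rho}$. Set $y_{i,0}=a_i/\sqrt\rho$, $b_0=2$, and $b_i=\rho^{-1/2}\sum_{l>\rho}y_{i,l}$. With $K_0=8(1+\sup|\partial_v\Lambda|)$ and $\xi(t)=t^{-1}\int_0^t(1-\Psi)$, define
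$$Q(x)=\frac{K_0\rho^2}2\sum_{i=1}^\rho\sum_{l=1}^{2\rho}(y_{i,l}-y_{i,l-1})^2,\qquad\tilde Q(x)=Q(x)\,\xi(\|x\|^2/\rho^2).$$
The leaf is $\tilde Q(x)+\sum_i\Lambda(b_{i-1},a_i)$, and its output is $b_\rho$. The function $\tilde Q$ equals $Q$ for $\|x\|\le\rho$, is nondecreasing along rays, and is homogeneous of degree zero for $\|x\|\ge2\rho$. By scaling, $\|\nabla^i\tilde Q\|\le C\rho^{4-i}$ for $0\le i\le4$.

A gadget of level $j\in\{1,2,3,4\}$ is built from $A$ gadgets $\mathcal G_e$ of level $j-1$, with outputs $o_e$. They share the workspace but have disjoint clocks. Let $s_j=\rho A^{j-1}$. For each $e$, add clocks $c_{e,i}$ of scale $2^i$ for $0\le i\le\log_2s_j$. Call the last of them the *switch* $u_e$. With $c_{e,-1}=o_e$ and $u_{A+1}=0$, define
$$\hat{\mathcal G}_e=\mathcal G_e+\sum_i2^i\Lambda(c_{e,i-1},c_{e,i}),$$
$$\mathcal G=\sum_{e=1}^A\pi_e(u)\hat{\mathcal G}_e+K_js_j\sum_{e=1}^A\big[\Lambda(u_e,u_e)+\Lambda(u_{e+1},u_e)\big].\tag{9}$$
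The output of $\mathcal G$ is $u_A$. The *gates* are $\pi_e=p_e^k$, where $p_e$ is given by Lemma 3 and $k=\log_2\rho$. The constant $K_j\lesssim1$ is fixed in Step 3, using only bounds for lower levels.

Finally, let $F=\mathcal G+\|\omega\|^2/80$, where $\mathcal G$ has level $4$.

**Step 2: regularity.** Call the sum of the terms containing $\tilde Q$ the *stiff part* of a gadget, and the rest its *soft part*. Since $\sum_e\pi_e\le2$, the stiff part lies in $[0,C\rho^4]$. We claim that at level $j$,
$$|\text{soft part}|\lesssim\rho A^j,\qquad\|\nabla^i\mathcal G\|\lesssim\rho^{4-i}\ \ (1\le i\le4),\qquad\|\nabla^2\mathcal G\|_{S_q}\lesssim\rho^{2+2/q}.\tag{10}$$

In a leaf, the forms $a_i,b_i$ ($i\ge1$) are orthonormal. The sum of links therefore has gradient $O(\sqrt\rho)$ and higher derivatives $O(1)$. The Hessian has rank $O(\rho^2)$, so (10) holds.

At level $j$, the links added in $\hat{\mathcal G}_e$ have total size $O(s_j)$ and derivatives $\lesssim1$, and involve $O(\log\rho)$ linear forms. The last term of (9) has size $\lesssim As_j$, gradient $\lesssim\sqrt A$, and higher derivatives $\lesssim1$. By Lemma 3 and Leibniz's rule, the $i$-th derivative of the first sum in (9) is
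$$\lesssim\sum_{l<i}s_j^{-l}\rho^{4-i+l}+s_j^{-i}(\rho^4+s_j)\lesssim\rho^{4-i}.$$
Also, $\nabla^2\mathcal G-\sum_e\pi_e\nabla^2\hat{\mathcal G}_e$ vanishes outside the rows and columns of the switches. It thus has rank at most $2A\le2\rho^2$ and norm $\lesssim\rho^2$. The triangle inequality completes the proof of (10).

Consequently,
$$F(0)-\inf F\lesssim\rho A^4,\qquad\|\nabla^4F\|\lesssim1,\qquad\|\nabla^2F\|_{S_q}\lesssim\rho^{2+2/q}.\tag{11}$$

**Step 3: if $\|\nabla F\|\le\frac14$, the top output has absolute value at least $2$.** Fix such a point. Let the *weight* of a leaf be the product of the four gates above it. The weights sum to at most $16$. Differentiating $F$ along $\omega$ gives
$$\tfrac1{40}\|\omega\|^2+\sum_{\text{leaves}}\text{weight}\cdot\langle\nabla\tilde Q(x),x\rangle\le C\sqrt\rho\,\|\omega\|.$$
All terms on the left are nonnegative. Hence $\|\omega\|\le C\sqrt\rho<\rho$, so $\tilde Q=Q$ nearby. Since $\langle\nabla Q(x),x\rangle=2Q(x)$, the stiff part of $F$ is at most $C\rho$.

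Call a gadget *exposed* if, near the point, all gates on its path to the top equal $1$ and all their sibling gates equal $0$. The top gadget is exposed. We show by induction on the level that the output of an exposed gadget has absolute value at least $2$.

*Leaves.* Suppose $|b_{i-1}|\ge2$, as holds for $i=1$. Let $\delta=y_i-a_i\mathbf 1/\sqrt\rho$. By Cauchy–Schwarz, the $i$-th summand of $Q$ is at least $K_0\|\delta\|^2/8$. Differentiating $F$ in $y_i$ along $\delta$ gives
$$\tfrac{K_0}4\|\delta\|\le\sup|\partial_v\Lambda|+\tfrac14+|a_i|,\qquad\text{so}\qquad\|\delta\|\le\tfrac12(1+|a_i|).$$
Suppose $|a_i|\le5$, and move $(a_i,y_i)$ along $(1,\mathbf 1/\sqrt\rho)$, a vector of norm $\sqrt3$. This leaves $Q$ unchanged and increases $a_i$ and $b_i$ at unit rate. The links contribute at most $-1$ to the derivative, by (8). The term $\|\omega\|^2/80$ contributes at most $(15+3\sqrt2)/40<\frac12$. Thus $\|\nabla F\|>1/(2\sqrt3)>\frac14$, a contradiction. So $|a_i|>5$ and $|b_i|\ge|a_i|-\|\delta\|\ge2$. By induction on $i$, $|b_\rho|\ge2$.

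*Level $j\ge1$.* Let $Q_e$ be the stiff part of $\mathcal G_e$. Exposure gives $\pi_eQ_e\le C\rho$, and $Q_e\le C\rho^4$. Hence
$$|\partial_i\pi_e|\,Q_e=k|\partial_ip_e|\,(\pi_eQ_e)^{1-1/k}Q_e^{1/k}\le Ck\rho\,|\partial_ip_e|.$$
The soft part of $\hat{\mathcal G}_e$ is $\lesssim s_j$. By Lemma 3, differentiating the gates therefore contributes $\lesssim(\rho+s_j)/s_j\lesssim1$ to the force on any switch. Choose $K_j$ to exceed this bound by $1$.

All other contributions to that force are nonpositive. By (8), no switch has $2\le|u_e|\le5$, and $|u_{e+1}|\ge2$ implies $|u_e|>5$.

Suppose $|u_A|<2$, and let $e$ be the first index with $|u_e|<2$. All earlier switches exceed $5$ in absolute value, and all later ones are below $2$. By Lemma 3, the gates are locally constant and $\mathcal G_e$ is exposed, so $|o_e|\ge2$. Applying (8) successively to the forces on $c_{e,0},c_{e,1},\dots,u_e$ shows that each of these clocks exceeds $5$ in absolute value. This contradicts $|u_e|<2$.

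**Step 4: the resisting oracle.** Order all coordinates and clocks into *stages*. In a leaf, for each $i$ in turn, the stages are $a_i,y_{i,1},\dots,y_{i,\rho}$, followed by one stage containing the rest of $y_i$. At higher levels, for each $e$ in turn, list the stages of $\mathcal G_e$ and then the clocks $c_{e,0},\dots,u_e$. There are $N_*>A^4\rho^2$ stages, and the last is the top output. Let $\vartheta$ have dimension $3N_*$.

A query consists of two vectors, the point and the direction. After seeing query $l$, choose the unit vectors of stage $l$ as follows.

- A clock vector is chosen orthogonal to all earlier clock vectors and all queries so far.
- Columns of a leaf's matrix $U$ are chosen orthogonal to that leaf's other columns and to all queries from that leaf's first stage onward.

The second choice is possible because $\rho(2\rho+1)+2\rho(\rho+2)\le9\rho^2$.

Let $\Sigma_l$ be the subspace on which all clocks of stages $\ge l$ vanish, as do the coordinates of stages $\ge l$ in the leaf containing stage $l$, if there is one. Both vectors of query $l$ lie in $\Sigma_l$. At any point of $\Sigma_l$, the following hold.

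- A leaf beginning after stage $l$ is immediately preceded by a switch equal to zero, so its weight vanishes nearby.
- A link whose first argument is zero vanishes nearby. Every remaining link involves only stages $\le l$.
- The gates are locally independent of any switch equal to zero.
- In the current leaf, $\nabla\tilde Q$ is supported on stages $\le l$. This is because $Q$ couples only neighbouring coordinates, and the gradient of the cutoff is parallel to $x$.

Thus $F$ and $\nabla F$ on $\Sigma_l$ are determined by the vectors of stages $\le l$. Differentiating within $\Sigma_l$ shows the same for the Hessian-vector product. All answers are therefore consistent with the final function.

Suppose the algorithm uses fewer than $A^4\rho^2$ passes. Treat its output as one more query, and pad with zero queries. The top output then vanishes at the returned point, so $\|\nabla F\|>\frac14$ there by Step 3.

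**Step 5: scaling.** Let $\Gamma=\log^C(1/\epsilon)$ dominate the hidden factors in (11) for all $\rho\le1/\epsilon$. Put $r=(4\epsilon\Gamma/\sigma)^{1/3}$ and $h(\theta)=4\epsilon rF(\theta/r)$. Then $\|\nabla^4h\|\le\sigma$, and $\|\nabla h\|\le\epsilon$ is equivalent to $\|\nabla F\|\le\frac14$.

Choose $\rho$, and then $A$, as the largest powers of two with
$$4\epsilon\Gamma\rho^{2+2/q}/r\le\tau,\qquad4\epsilon r\Gamma\rho A^4\le\Delta.$$
These inequalities give the required Schatten and gap bounds. Up to logarithmic factors, $\rho$ is of order $\kappa^{q/(2q+2)}$ and $\rho A^4$ is of order $S$. In particular, $\rho=\tilde\Omega(\epsilon^{-1/6})$ and $A^4=\tilde O(\rho^7)$, so $1\le A\le\rho^2$ for small $\epsilon$. The number of passes is at least $A^4\rho^2=\tilde\Omega(S\kappa^{q/(2q+2)})$. ∎

### Proof of Proposition 2

We bound the Schatten norms of the blocks, which suffices for (A3). By the triangle inequality, it is enough to treat one sample. Here "bounded" means bounded in terms of $m,b,c$.

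Since $\phi_i(0)=0$, we have $\|z^{(i)}\|\le(cb)^i$, so $a^{(i)}$ is also bounded. The derivatives of orders $1$ to $4$ of each building block are bounded:

- For $(W,z)\mapsto Wz$, this follows from bilinearity and the bounds on $W$ and $z$.
- For the entrywise map $\phi_i$, it follows from $\|u_1\odot\dots\odot u_j\|\le\prod_l\|u_l\|$.
- The cross-entropy is log-sum-exp minus one coordinate. The derivatives of log-sum-exp along $u$ are cumulants of a random variable bounded by $\|u\|_\infty$.

The chain rule now gives (A2). It also bounds $p_i:=\nabla_{z^{(i)}}h$.

Let $M_i$ and $N_i$ be the Hessians of the loss with respect to $a^{(i)}$ and $z^{(i)}$, and let $D_i=\operatorname{diag}(\phi_i'(a^{(i)}))$. Then
$$M_i=D_iN_iD_i+\operatorname{diag}\big(p_i\odot\phi_i''(a^{(i)})\big),\qquad N_{i-1}=W_i^\top M_iW_i.$$
The matrix $N_m$ is positive semidefinite with trace at most $1$. The diagonal term has $S_2$ norm at most $c\|p_i\|$. If $\phi_i''(0)=0$, then $|\phi_i''(t)|\le c|t|$, so its $S_1$ norm is at most $c\|p_i\|\|a^{(i)}\|$.

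In either case, backward induction with $\|X^\top MX\|_{S_q}\le\|X\|^2\|M\|_{S_q}$ bounds every $\|M_i\|_{S_q}$. Finally, $H^{(i)}=M_i\otimes z^{(i-1)}z^{(i-1)\top}$ has $S_q$ norm $\|M_i\|_{S_q}\|z^{(i-1)}\|^2$. ∎

## Appendix C. Helper Lemmas

**Lemma 1** *Suppose $\|\nabla^4h\|\le1$ on $[a-2s,a+2s]$. Let $M\ge\|s\|^4$, and suppose $h(a+ts)\ge h(a)-M$ for $t=\pm1,\pm2$. Then*

*(i) $|\nabla^3h(a)[s,s,s]|\le3\,s^\top\nabla^2h(a)s+4M$;*

*(ii) $s^\top\nabla^2h(a+ts)s\ge-\frac32M$ for $|t|\le\frac13$.*

**Proof** Let $\varphi(t)=h(a+ts)-h(a)$, so $|\varphi''''|\le M$. By Taylor's theorem,
$$-3M\le\varphi(\pm2)+2\varphi(\mp1)\le3\varphi''(0)\pm\varphi'''(0)+\tfrac34M.$$
This gives (i). For $|t|\le\frac13$, it follows that
$$\varphi''(t)\ge\varphi''(0)-\tfrac13|\varphi'''(0)|-\tfrac M{18}\ge-\tfrac43M-\tfrac M{18}\ge-\tfrac32M.\qquad∎$$

**Lemma 2** *In Algorithm 1, write $y=y_{k+1}$ and $g=\nabla G(y)$. Suppose $\langle g,x_k-y\rangle\ge\|g\|^2/(2\lambda)$, and*
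$$G(a)\ge G(y)+\langle g,a-y\rangle+\tfrac\mu2\|a-y\|^2\quad\text{for }a\in\{y_k,w\}.$$
*Then $E_{k+1}(w)\le(1-\alpha)E_k(w)-\|g\|^2/(4\lambda)$.*

**Proof** Combining the two inequalities with weights $1-\alpha$ and $\alpha$ gives
$$G(y)-G(w)\le(1-\alpha)\big(G(y_k)-G(w)\big)-\langle g,(1-\alpha)y_k+\alpha w-y\rangle-\tfrac{\alpha\mu}2\|w-y\|^2.$$
Expanding $\zeta_{k+1}$ and using convexity of the squared norm gives
$$\tfrac\mu2\|\zeta_{k+1}-w\|^2\le\tfrac{(1-\alpha)\mu}2\|\zeta_k-w\|^2+\tfrac{\alpha\mu}2\|y-w\|^2-\alpha\langle g,(1-\alpha)\zeta_k+\alpha y-w\rangle+\tfrac{\alpha^2}{2\mu}\|g\|^2.$$
Add these, and use $y_k+\alpha\zeta_k=(1+\alpha)x_k$:
$$E_{k+1}(w)\le(1-\alpha)E_k(w)-(1-\alpha^2)\langle g,x_k-y\rangle+\tfrac{\alpha^2}{2\mu}\|g\|^2.$$
The claim follows from $1-\alpha^2\ge\frac34$ and $\alpha^2/(2\mu)=1/(8\lambda)$. ∎

**Lemma 3** *Let $\chi(t)=\Psi(|t|-2)$. For $u\in\mathbb R^A$, with the convention $\chi(u_0)=1$, define*
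$$\gamma_e=\chi(u_{e-1})\big(1-\chi(u_e)\big),\qquad p_e=\gamma_e\Big(1-\Psi\Big(\sum_i\gamma_i\Big)\Big).$$
*Then $0\le p_e\le1$ and $\sum_ep_e\le2$. For every unit vector $v$, integer $k\ge1$ and $1\le j\le4$,*
$$\sum_e|\partial_v^j(p_e^k)|\le Ck^j,$$
*with $C$ independent of $A$. If $|u_i|>5$ for $i<e$ and $|u_i|<2$ for $i\ge e$, then near $u$ we have $p_e=1$ and $p_i=0$ for all $i\ne e$.*

**Proof** The first and last assertions follow from the definitions. For the derivative bound, we may assume $\sum_e\gamma_e\le2$, since every $p_e$ vanishes locally otherwise.

Each $\gamma_e$ is a nonnegative function of two coordinates with uniformly bounded derivatives. A nonnegative function with bounded Hessian satisfies $\|\nabla\gamma_e\|\le C\sqrt{\gamma_e}$. Hence, with $v_0=0$,
$$|\partial_v\gamma_e|\le C\sqrt{\gamma_e}\,(v_{e-1}^2+v_e^2)^{1/2},\qquad|\partial_v^j\gamma_e|\le C(v_{e-1}^2+v_e^2)\quad(2\le j\le4).$$
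Summing, with Cauchy–Schwarz for $j=1$, gives $\sum_e|\partial_v^j\gamma_e|\le C$. The product and chain rules give the same bound for $p_e$. Finally, $\partial_v^j(p_e^k)$ is a sum of boundedly many terms, each at most $Ck^j|\partial_v^lp_e|$ in absolute value for some $1\le l\le j$. Summing over $e$ finishes the proof. ∎
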